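\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Critical Point Convergence under Analytic Noise,\\ without Non-Degeneracy Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean $f_n$ of $n$ independent, identically distributed noisy observations of a signal $\mu$ on a compact analytic manifold with boundary. Existing guarantees for the number of critical points of $f_n$ require a Morse limit, or critical points that stay apart. We show that neither is needed if the noise is holomorphic on a fixed complex neighborhood, with finite variance, and the signal is $C^1$ and tame (for instance analytic, or a spline). The numbers of local maxima, minima and saddles and the topology of an excursion set then converge jointly in distribution, however degenerate the signal and the covariance may be. Replacing the noise by Gaussian noise changes their law by $o(1)$, uniformly over tame families of signals, and by $O(n^{-1/2+\eta})$ for every $\eta>0$ if the noise has all moments. For subanalytic signals we prove more: the topological type of the whole function $f_n$ converges in distribution, and every first-order property of $f_n$ has a limiting probability. Among Denjoy--Carleman classes of signals, convergence of the counts is guaranteed exactly in the quasianalytic ones.
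\end{abstract}

\section{Introduction}

An image computed from data is often an average. It has the form $f_n=\mu+n^{-1/2}G_n$, where $\mu$ is a signal on a compact domain $S$ and $G_n$ is a normalized sum of $n$ noise fields, converging weakly to a Gaussian field $G$. Such images are commonly summarized by their topology. In neuroimaging one reports peaks and clusters \cite{CS}, and in machine learning one counts the local minima of an empirical risk \cite{MBM}. These summaries are only informative if their distribution settles down as $n$ grows. Moreover, the standard theory used to calibrate them \cite{AT} treats the noise as Gaussian.

Maullin-Sapey and Davenport \cite{MSD} asked which regularity conditions make the numbers of maxima, minima and saddles converge. They obtained convergence under $C^2$ convergence to a Morse limit, and under $C^1$ convergence when critical points are isolated and remain a fixed distance apart. They also raised the corresponding question for the topology of excursion sets. Their hypotheses exclude many natural situations. Noise can split a degenerate critical point into several nearby ones, and a signal may have ridges or plateaus. The noise can itself be degenerate, because of a symmetry, a constraint or an over-parametrized model.

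In this work we show that analyticity of the noise can replace all such hypotheses. Suppose that the noise fields are independent and identically distributed, holomorphic on a fixed complex neighborhood of $S$, and of finite variance. No condition is placed on their covariance and they need not have densities. We prove the following.
\begin{itemize}
\item For every tame $C^1$ signal, the critical point counts of $f_n$ and the homeomorphism type of an excursion set converge jointly in total variation (Theorem \ref{thm:counts}). Here `tame' means definable in an o-minimal expansion of $\R_{\mathrm{an}}$. The limit may be random, and Corollary \ref{cor:consistent} says exactly when it is the value for $\mu$.
\item The law of these summaries is close to their law under Gaussian noise, uniformly over tame families of signals. If the noise has all moments, the error is $O(n^{-1/2+\eta})$ for every $\eta>0$, and $1/2$ cannot be increased.
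\item For subanalytic signals, every property of $f_n$ that can be written with real quantifiers has a limiting probability (Theorem \ref{thm:law}). If the signal is also continuous, then $f_n$ itself, taken up to homeomorphisms of the domain and range, converges in total variation (Theorem \ref{thm:landscape}).
\item Smoothness is not enough. Convergence holds for all signals in a Denjoy--Carleman class if and only if the class is quasianalytic (Corollary \ref{cor:DC}).
\end{itemize}

The closest earlier results on random topology rest on non-degeneracy. This is so for \cite{MSD} and \cite{MBM}, and for the work of Lerario and Stecconi \cite{LS}, who ask which geometric events have a boundary of Gaussian measure zero and answer this under transversality hypotheses such as non-degeneracy of the jets. Theorem \ref{thm:formulas} below answers their question for all first-order events and arbitrarily degenerate analytic Gaussian fields, with the boundary taken inside the support. Degenerate limits of likelihood functionals were obtained by Drton \cite{Drton} and Watanabe \cite{Watanabe}. When the noise spans a finite-dimensional space, our conclusions follow readily from o-minimality. The difficulty is that in general it does not, so the possible sample means lie in no tame family.

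The proof overcomes two obstacles. The first is that Sard's theorem gives no transversality for a degenerate field. We use Cartan's division theorem to write the noise, with any finite list of its derivatives at several points, as a fixed analytic matrix applied to a non-degenerate field. This is close in spirit to Watanabe's division of the empirical process after resolving singularities. We then apply Yomdin's method for near-critical values \cite{YC} and Thom's isotopy lemma. The second obstacle is that transversality controls only properties without alternating quantifiers. Gabrielov's theorem \cite{Gab} removes alternations for one fixed function, and we show by a cohomological argument that the resulting formula stays valid for nearby functions. That argument uses fibered joins, a device we take from Basu and Zell \cite{BZ}. Stratifications and the isotopy lemma were used earlier by Grigoriev \cite{Grig} to prove model completeness for a generic smooth function.

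Section \ref{sec:notation} fixes notation. Section \ref{sec:examples} gives examples that delimit what can be true, and Sections \ref{sec:division} and \ref{sec:quantifiers} deal with the two obstacles in turn. The limit theorems are in Section \ref{sec:prob}, followed by a discussion in Section \ref{sec:discussion}. Appendix \ref{app:lemmas} contains supporting lemmas, and Appendices \ref{app:tame} and \ref{app:analytic} state the published results that we use.

\section{Notation}\label{sec:notation}

We write $I=[0,1]$, and $C$ for constants that may change from line to line. The domain $S\subset\R^d$ is a compact real-analytic submanifold with (possibly empty) boundary. Gradients and Hessians of functions on $S$ are intrinsic.

\begin{defn}[Topological Summary]
For $f\in C^1(S)$, let $N_C(f)\in\{0,1,\dots,\infty\}$ be the number of critical points. Among the isolated critical points in $S\setminus\partial S$, let $N_M(f)$ and $N_m(f)$ count the local maxima and minima, $N^H_\lambda(f)$ those at which $\nabla f$ has local degree $\lambda$, and $N_S(f)$ the saddles, meaning those of non-zero degree that are not extrema. The \emph{summary} $\TT(f)$ is the list of these numbers together with the homeomorphism type of the pair $(S,\{f\geq0\})$. When the signals considered are $C^2$, we also include the numbers $N^M_\lambda(f)$ of non-degenerate critical points of Morse index $\lambda$.
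\end{defn}

The symbols for the counts follow \cite{MSD}. Other thresholds are obtained by subtracting a constant from the signal. The summary determines the number of clusters, the Betti numbers and the Euler characteristic of the excursion set.

\subsection{Analytic Noise}

Fix a bounded open set $\Omega\subset\CC^d$ containing $S$. Let $\HH$ be the real Hilbert space of square-integrable holomorphic maps $h:\Omega\to\CC^q$ that are real on $\Omega\cap\R^d$, with norm $\|\cdot\|$. By Cauchy's estimates, this norm controls each derivative of $h$ on compact subsets of $\Omega$.

\begin{assumption}[Analytic Noise]\label{ass:noise}
The random elements $G_n$ of $\HH$ converge weakly to a centered Gaussian element $G$, and each $G_n$ lies almost surely in the support $E$ of $G$.
\end{assumption}

The support $E$ is the orthogonal complement of the kernel of the covariance operator. Assumption \ref{ass:noise} holds whenever
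\begin{equation}\label{eq:iid}
G_n=n^{-1/2}(Z_1+\dots+Z_n),\qquad Z_i\in\HH\text{ i.i.d.},\quad \EE Z_1=0,\quad \EE\|Z_1\|^2<\infty .
\end{equation}
Indeed, weak convergence is the central limit theorem in Hilbert space \cite[Section 1.8]{VW}. For $v\in E^\perp$ the variable $\langle Z_1,v\rangle$ has variance zero, so $Z_1\in E$ almost surely by separability. For example, \eqref{eq:iid} covers centered i.i.d.\ data in $L^2(\R^d)$, of finite variance, after smoothing with a Gaussian kernel.

Balls, neighborhoods and distances are always taken inside $E$. For a map $T$ from $E$ to any set, its \emph{stability radius} at $g$ is
\[
\rho_T(g):=\sup\{\delta\geq 0: T\text{ is constant on }\{h\in E:\|h-g\|<\delta\}\}.
\]
This function is $1$-Lipschitz or identically infinite, so it is measurable even if $T$ is not. With $\PP^*$ denoting outer probability, we put $\dtv(U,U'):=\sup_{\mathcal A}|\PP^*[U\in\mathcal A]-\PP^*[U'\in\mathcal A]|$, where $\mathcal A$ ranges over all sets of values.

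\subsection{Tame Sets and Formulas}

A set or function is \emph{subanalytic} if it is definable in $\R_{\mathrm{an}}$, the real field with all restricted analytic functions. We fix an o-minimal expansion of $\R_{\mathrm{an}}$ and call the sets and functions definable in it, with parameters, \emph{tame}. A \emph{tame family} is the family of fibers of a single tame set or function. Functions analytic near $S$ and splines are subanalytic on $S$. By choosing the expansion $\R_{\mathrm{an},\exp}$ one also includes the usual bump functions. The facts we need are listed in Appendix \ref{app:tame}.

\begin{defn}[Formula]\label{def:formula}
Let $K\subset\Omega\cap\R^d$ be a finite union of closed cubes with rational vertices, containing $S$ in its interior. Let $\psi$ be a finite list of functions, each real-analytic near a closed unit cube. A \emph{formula} $\Phi(\theta,h)$ is a finite expression built from real variables, the symbols $0,1,+,-,\times,=,<$, the functions in $\psi$, the components of $h\in\HH$, logical connectives, and quantifiers over $\R$. Its free variables are $\theta\in\R^p$. The functions are restricted to their cubes, or to $K$ in the case of $h$, and extended by zero.
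\end{defn}

With a suitable $\psi$, a formula may mention any finitely many subanalytic sets and real constants. Derivatives are expressible by quantifiers. For instance, if $\mu$ is subanalytic and $C^1$, then `the critical point of $\mu+\epsilon h$ nearest to its global maximum is not a local minimum' is a formula in $\theta=\epsilon$.

\begin{defn}[Trivial Families]
Families $B_1^t,\dots,B_s^t$ of subsets of a space $X$, indexed by $t\in I$, are \emph{simultaneously trivial} if there is a homeomorphism $(x,t)\mapsto(\phi_t(x),t)$ of $X\times I$ with $\phi_0=\mathrm{Id}$ and $\phi_t(B_j^0)=B_j^t$ for all $j$ and $t$.
\end{defn}

\section{Theory}\label{sec:theory}

After three examples, we show that the stability radius of a topological feature is unlikely to be small at the Gaussian field $G$. Sections \ref{sec:division} and \ref{sec:quantifiers} concern $G$ alone.

\subsection{Degenerate Limits and the Failure of Smoothness}\label{sec:examples}

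In the examples, $\xi,\xi_1,\xi_2,\dots$ are independent standard normal variables, $\bar\xi_n$ is the mean of $\xi_1,\dots,\xi_n$, and $S=[-1,1]$ unless stated otherwise.

\begin{example}\label{ex:cubic}
The limit can be random. If $\mu(x)=x^3/3$ and $Z_i(x)=\xi_ix$, then $f_n'(x)=x^2+\bar\xi_n$. Thus $N_C(f_n)$ is $0$ or $2$, each with limiting probability $1/2$, whereas $N_C(\mu)=1$.
\end{example}

\begin{example}
The support condition in Assumption \ref{ass:noise} is needed. The fields $G_n(x)=\xi\,(x^3+(-1)^nx/n)$ converge to $\xi x^3$, but $N_C(G_n)$ alternates between $0$ and $2$.
\end{example}

Let $M=(M_k)$ satisfy $M_0=1\leq M_1$, with $M_k/k!$ log-convex. The Denjoy--Carleman class $C^M$ consists of the functions that are smooth near $S$ and satisfy $|\partial^\alpha u|\leq C^{|\alpha|+1}M_{|\alpha|}$ there. It is \emph{quasianalytic} if $\sum_k M_k/M_{k+1}=\infty$. The Gevrey classes $M_k=(k!)^s$ with $s>1$ are not.

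\begin{example}\label{ex:smooth}
Suppose that $C^M$ is not quasianalytic. Then $N_C(f_n)$ can tend to infinity almost surely, either (a) for a $C^M$ signal with one critical point and analytic noise, or (b) for a quadratic signal and $C^M$ noise.

Consider the Banach space of functions on $\R$ with norm $\sup_k\|u^{(k)}\|_\infty/M_k$. It contains non-negative bump functions with arbitrarily small support. To see this, apply \cite[Theorem 1.3.5]{Hor} with $a_0=b$ and $a_k=\min(b,2M_{k-1}/M_k)$ for small $b$; this gives a bump supported in $[0,\sum a_k]$ with $|u^{(k)}|\leq 2^k/(a_0\cdots a_k)$.

Put $x_j=2^{-j}$. For $j\geq1$ choose bumps $v_j$ supported in $(x_{j+1},x_j)$, of norm at most $2^{-j}$, whose maxima $\beta_j$ decrease strictly to zero. Summing further bumps, locally finitely on $(0,\infty)$ and with small coefficients, gives a function $w\geq 0$ in the space that vanishes for $x\leq0$, is positive on $(0,1]$, and has $w(x_j)<\beta_{2j}$. Let $u$ be the odd function equal to $w+\sum_jv_j$ for $x\geq0$. If $\beta_{J+1}\leq y<\beta_J$ and $J/2<j\leq J$, then $u<y$ at both ends of $[x_{j+1},x_j]$ and $u>y$ somewhere inside. Hence the number of sign changes of $u-y$ in $[-1/2,1/2]$ tends to infinity as $y\to0$, $y\neq0$.

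For (a), take $\mu(x)=\int_0^xu$ and $Z_i(x)=\xi_ix$, so that $f_n'=u+\bar\xi_n$. By Sard's theorem $f_n$ is almost surely Morse. Thus $N_M(f_n)$ is finite and tends to infinity almost surely. For (b), let $S$ be the unit disc, $\mu(x,y)=y^2/2$, and
\[
Z_i(x,y)=\xi_i\Big((x+2)y+\int_0^x(s+2)u(s)\,ds\Big).
\]
The critical points of $f_n$ are the solutions of $y=-\bar\xi_n(x+2)$ and $u(x)=\bar\xi_n$.
\end{example}

\subsection{Division and the Isotopy Lemma}\label{sec:division}

Let $X\subset\R^\nu$ be compact and subanalytic. An \emph{evaluation} on $X$ is a real-linear map $h\mapsto F_h$ from $E$ to the holomorphic maps $V\to\CC^\ell$, where $V\subset\CC^\nu$ is an open neighborhood of $X$, such that $F_h$ is real on $V\cap\R^\nu$ and $\sup_V|F_h|\leq C\|h\|$. A typical example is $F_h(x,y)=(h(x),\nabla h(x),h(y))$ on $S\times S$. This is degenerate on the diagonal, whatever the covariance of $G$.

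Suppose that $E\neq\{0\}$, and let $e_1,e_2,\dots$ be an orthonormal basis of $E$ consisting of eigenvectors of the covariance operator. The coordinates $\langle G,e_i\rangle$ are independent and have positive variances. The next lemma replaces $F_G$ by a field $LG$ that is non-degenerate at every point.

\begin{lemma}[Lifting Lemma]\label{lem:lift}
For every evaluation there are $m\geq1$ and a linear map $L:E\to C^\infty(\R^\nu,\R^m)$ such that
\[
F_h=\sum_{i=1}^m(Lh)_i\,F_{e_i}\ \text{ on }X,\qquad \|Lh\|_{C^r}\leq C_r\|h\|\ \text{ for all }r,
\]
and, for $i\leq m$, the map $Le_i$ is constant and equal to the $i$th standard basis vector.
\end{lemma}

\begin{proof}
Fix $x\in X$. The ring of holomorphic germs at $x$ is Noetherian, so the module generated by the germs of all the $F_{e_i}$ is generated by the first $m_x\geq 1$ of them. Theorem \ref{thm:cartan} gives a polydisc $P$ about $x$ with the following property. For $h$ in the algebraic span of the $e_i$, the equation $F_h=\sum_{i\leq m_x}a_iF_{e_i}$ has a holomorphic solution on $P$ with $\|a\|_{L^2(P)}\leq C\|h\|$.

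Among the square-integrable holomorphic solutions, take the one orthogonal to the closed subspace of solutions of the homogeneous equation. It obeys the same bound and is real-linear in $h$. It therefore extends by continuity to all $h\in E$, and the equation remains true. On $P\cap\R^\nu$ its real part is also a solution.

Cover $X$ by finitely many such polydiscs, let $m$ be the largest $m_x$, and pad the solutions with zeros. Glue them using smooth functions, compactly supported in the sets $P\cap\R^\nu$, that sum to one on $X$. By Cauchy's estimates, this gives a linear map $L_0$ with the two displayed properties. Finally set
\[
Lh:=(\langle h,e_i\rangle)_{i\leq m}+L_0\Big(h-\sum_{i\leq m}\langle h,e_i\rangle e_i\Big).\qedhere
\]
\end{proof}

\begin{thm}[Stability of Preimages]\label{thm:stable}
Let $F$ be an evaluation on $X$, let $W_1,\dots,W_s\subset X\times\R^\ell\times\R^p$ be tame, and put
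\[
B_j(\theta,h):=\{x\in X:(x,F_h(x),\theta)\in W_j\}.
\]
There are sets $\DD_\theta\subset E$ with the following properties.
\begin{itemize}
\item[(i)] If an open ball is disjoint from $\DD_\theta$ and contains $g$ and $h$, then the families $B_j(\theta,(1-t)g+th)$ are simultaneously trivial.
\item[(ii)] For each $\eta\in(0,1)$ there is $C_\eta$ such that $\PP[\dist(G,\DD_\theta)<\delta]\leq C_\eta\delta^{1-\eta}$ for all $\theta\in\R^p$ and $\delta\in(0,1)$.
\end{itemize}
\end{thm}

\begin{proof}
If $E=\{0\}$, take $\DD_\theta=\emptyset$. Otherwise let $L$ be given by Lemma \ref{lem:lift}. The sets
\[
\widetilde W_j:=\Big\{(x,\alpha,\theta)\in X\times\R^m\times\R^p:\Big(x,\sum_{i\leq m}\alpha_iF_{e_i}(x),\theta\Big)\in W_j\Big\}
\]
are tame, and $B_j(\theta,h)=\{x:(x,Lh(x),\theta)\in\widetilde W_j\}$. By (T3) in Appendix \ref{app:tame}, there are finitely many tame families $Y_\theta$ which, for each $\theta$, form a Whitney stratification of $X\times\R^m$ compatible with the fibers of the $\widetilde W_j$. Let $\DD_\theta$ be the set of $h$ for which the graph of $Lh$ fails to be transverse, in $\R^{\nu+m}$, to some $Y_\theta$.

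\underline{Step 1: proof of (i).} Put $g_t=(1-t)g+th$. There is an open interval $I'\supset I$ on which $g_t\notin\DD_\theta$. For each fixed $t\in I'$, the map $x\mapsto(x,Lg_t(x))$ is transverse to every stratum. The preimages of the strata under $(x,t)\mapsto(x,Lg_t(x))$ therefore form a Whitney stratification of $X\times I'$, and $t$ is a submersion on each of them. Since $X$ is compact, Theorem \ref{thm:thom} gives (i).

\underline{Step 2: reduction to polynomials.} Write $G=\sum_{i\leq m}b_ie_i+G'$ with $b_i=\langle G,e_i\rangle$. The vector $b$ has a bounded density and is independent of $G'$, and $LG=b+a$ with $a:=LG'$. Fix an integer $r\geq2\nu/\eta$ and put $R=\delta^{-\eta/(4m)}$. As $\|G\|$ has all moments, $\PP[\|G\|>R]\leq C\delta$. It therefore suffices to fix $G'$ with $\|G'\|\leq R$ and to show that the set of $b$ with $|b|\leq R$ and $\dist(G,\DD_\theta)<\delta$ has volume at most $C\delta^{1-\eta}$. No constant below depends on $G'$, $\theta$ or $\delta$.

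Cover $X$ by at most $C\delta^{-\nu/r}$ cubes $Q$ of side $\delta^{1/r}$. On each $Q$, a Taylor polynomial $P$ of $a$ of degree $r$ satisfies $\|a-P\|_{C^1(Q)}\leq CR\delta$ and $\|P\|_{C^1(Q)}\leq CR$. Put $\Psi(x,\alpha)=\alpha-P(x)$.

Suppose that $h\in\DD_\theta$ and $\|h-G\|<\delta$. Then $\|Lh-P-b\|_{C^1(Q)}\leq\delta':=CR\delta$ on each cube. Transversality fails at some $y=(x,Lh(x))$, lying in a stratum $Y_\theta$ and over a cube $Q$. This means that $(u,v)\mapsto v-d(Lh)_x\,u$ does not map $T_yY_\theta$ onto $\R^m$. Hence there is a unit vector $w\in\R^m$ with
\begin{equation}\label{eq:near}
|\langle w,d\Psi_y\,\zeta\rangle|\leq\delta'|\zeta|\quad\text{for all }\zeta\in T_yY_\theta .
\end{equation}
Moreover $|\Psi(y)-b|\leq\delta'$. So $b$ lies within $\delta'$ of $\Psi(\Sigma)$, where $\Sigma$ is the set of $y\in Y_\theta\cap(Q\times[-CR,CR]^m)$ satisfying \eqref{eq:near} for some unit $w$.

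\underline{Step 3: the volume estimate.} The sets $\Sigma$ belong to a tame family, with parameters $\theta,Q,R,\delta'$ and the coefficients of $P$. By definable choice there are subsets $\Sigma'\subset\Sigma$, again in a tame family, which $\Psi$ maps bijectively onto $\Psi(\Sigma)$. Then $\dim\Sigma'\leq m$, so (T1) bounds the $m$-dimensional volume of $\Sigma'$ by $CR^m$. On each $m$-dimensional $C^1$ piece of $\Sigma'$, the smallest singular value of $d\Psi$ is at most $\delta'$ by \eqref{eq:near}, and the others are at most $CR$. The area formula gives $\operatorname{vol}\Psi(\Sigma)\leq CR^{2m-1}\delta'$.

Now thicken $\Psi(\Sigma)$ by $\delta'$ in one coordinate direction at a time. At each stage the set lies in a cube of side $CR$ and belongs to a tame family. Each line in the given direction thus meets it in a bounded number of intervals and points, and the volume grows by at most $CR^{m-1}\delta'$. The $\delta'$-neighborhood of $\Psi(\Sigma)$ therefore has volume at most $CR^{2m}\delta$. Summing over the strata and the cubes gives $CR^{2m}\delta^{1-\nu/r}\leq C\delta^{1-\eta}$.
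\end{proof}

To apply this to critical points, associate with $f\in C^1(S)$ the following \emph{marker sets} in $S\times S$. The first are the diagonal and the diagonal copies of $\partial S$, $\{\nabla f=0\}$ and $\{f\geq0\}$. In the $C^2$ case we add the diagonal copy of the set of Morse points of each index. The last two are
\[
U^\pm:=\{(x,y):\nabla f(x)=0,\ \pm(f(y)-f(x))>0\}.
\]

\begin{lemma}[Constancy of the Summary]\label{lem:markers}
Let $f^t$, $t\in I$, be a continuous path in $C^1(S)$ whose marker sets are simultaneously trivial. Then $\TT(f^0)=\TT(f^1)$.
\end{lemma}

\begin{proof}
On the diagonal, the trivialization gives an isotopy $\phi_t$ of $S$. It carries along the critical set, the excursion set and the Morse points of each index. In particular, it matches the isolated interior critical points by $p_t=\phi_t(p_0)$.

Near $(p_t,p_t)$, the set $U^+$ of $f^t$ equals $\{p_t\}\times\{f^t>f^t(p_t)\}$. So $p_t$ is a local maximum exactly when $(p_t,p_t)\notin\overline{U^+}$, and this does not depend on $t$. (Such a maximum is strict, since the critical point is isolated.) Minima are treated with $U^-$. Finally, fix $t_0$. A small closed ball about $p_{t_0}$ contains no critical point of $f^t$ except $p_t$, for all $t$ near $t_0$. By homotopy invariance, the degree of $\nabla f^t$ at $p_t$ is locally constant in $t$, hence constant.
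\end{proof}

\subsection{Quantifiers and Gabrielov's Theorem}\label{sec:quantifiers}

Theorem \ref{thm:stable} shows that the solvability of a system of equations and inequalities is stable. It does not directly cover statements of the form `for all $x$ there is a $y$', because the isotopy need not respect projections. We now close this gap.

Fix $K$ and $\psi$ as in Definition \ref{def:formula}. Using rational affine maps from $I^d$ onto the cubes of $K$, regard $h$ as a finite list of functions analytic near $I^d$. An \emph{expression} in $x_1,\dots,x_\nu$ is a polynomial, with integer coefficients, in these variables and in the partial derivatives (of any order, including zero) of the members of $h$ and $\psi$, evaluated at tuples of these variables. A \emph{basic family} $h\mapsto B(h)\subset I^\nu$ is given by a fixed Boolean combination of conditions $u=0$ and $u>0$ on expressions $u$.

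There are countably many basic families. Any finitely many of them in the same cube have the form in Theorem \ref{thm:stable}, with no parameter $\theta$, and so have an exceptional set $\DD$. Call $g\in E$ \emph{generic} if it is at positive distance from each of these countably many sets. Then $G$ is almost surely generic, and for generic $g$ we have:
\begin{itemize}
\item[(P)] Finitely many basic families in one cube are simultaneously trivial along the segment from $g$ to any $h\in E$ close enough to $g$.
\end{itemize}
In particular, emptiness, inclusion, compactness and being a topological $k$-manifold all pass from $g$ to nearby $h$.

\begin{lemma}[Covering Lemma]\label{lem:cover}
Let $g$ be generic, let $A$ and $B$ be basic families in $I^\nu$ and $I^{\nu+\nu'}$, and let $\pi$ be the projection to $I^\nu$. If $A(g)\subset\pi B(g)$, then $A(h)\subset\pi B(h)$ for all $h\in E$ near $g$.
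\end{lemma}

\begin{proof}
We use induction on $k=\dim A(g)$, for all cubes at once. If $A(g)$ is empty, then so is $A(h)$. Let $k\geq0$. By Lemma \ref{lem:patch}, $A(g)$ is a finite union of manifolds $A_i(g)$ with $A_i$ basic, and by (P) we have $A(h)=\bigcup_iA_i(h)$. We may therefore assume that $A(g)$, and hence $A(h)$, is a $k$-manifold without boundary.

Apply Lemma \ref{lem:cut} to $B(g)\cap\pi^{-1}A(g)$. After intersecting $B$ with another basic family, we may assume that $\dim B(g)\leq k$, with the hypothesis still in force. By Theorem \ref{thm:gab}(i) there is a basic family $\widehat B$ with $\widehat B(g)=\overline{B(g)}$. By (P), $\widehat B(h)$ is compact. The lemma follows from the next two steps.

\underline{Step 1: $A(h)\cap\pi\widehat B(h)\subset\pi B(h)$.} Consider the basic families
\[
A':=(\widehat B\setminus B)\cap\pi^{-1}A,\qquad B':=\{(x,y,y'):(x,y)\in A',\ (x,y')\in B\}.
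\]
Since $A'(g)$ lies in the frontier of $B(g)$, it has dimension less than $k$. By hypothesis, $B'(g)$ projects onto $A'(g)$. By induction, $B'(h)$ projects onto $A'(h)$. Now let $x\in A(h)$ and $(x,y)\in\widehat B(h)$. Then $(x,y)$ lies in $B(h)$ or in $A'(h)$, and in both cases $x\in\pi B(h)$.

\underline{Step 2: $A(h)\subset\pi\widehat B(h)$.} Let $\Delta$ be the standard simplex with coordinates $\lambda_0,\dots,\lambda_{k+1}$, and define the basic family
\[
J(h):=\big\{(x,\lambda,y_0,\dots,y_{k+1})\in A(h)\times\Delta\times(I^{\nu'})^{k+2}:(x,y_i)\in\widehat B(h)\text{ whenever }\lambda_i>0\big\}.
\]
It is closed in the displayed product, so the projection $\operatorname{pr}_h:J(h)\to A(h)$ is proper. Its image is $A(h)\cap\pi\widehat B(h)$. We use compactly supported cohomology $H^k_c$ with coefficients in $\mathbb Z/2$.

Let $x\in A(g)$. The fiber $\widehat B(g)_x$ is a non-empty compact triangulable set. The map $(\lambda,(y_i))\mapsto(\lambda,(\lambda_iy_i))$ sends $\operatorname{pr}_g^{-1}(x)$ onto the join of $k+2$ copies of $\widehat B(g)_x$, and its fibers are cubes or points. This join is $k$-connected. By Theorem \ref{thm:VB}, $\operatorname{pr}_g^{-1}(x)$ has no reduced cohomology in degrees up to $k$. By the same theorem, $\operatorname{pr}_g^*$ is an isomorphism on $H_c^k$.

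Let $g_t$ be the segment from $g$ to $h$. By (P), choose trivializations $\phi_t$ of $A(g_t)$ and $\chi_t$ of $J(g_t)$. The set $\bigcup_t\widehat B(g_t)\times\{t\}$ is compact, again by (P). Hence the projection from $\bigcup_tJ(g_t)\times\{t\}$ to $\bigcup_tA(g_t)\times\{t\}$ is proper, and
\[
\phi_t^{-1}\circ\operatorname{pr}_{g_t}\circ\chi_t:J(g)\to A(g)
\]
is a proper homotopy. Thus $\operatorname{pr}_h^*$ is also an isomorphism on $H^k_c$.

If $\operatorname{pr}_h$ were not onto, its closed image would miss an open $k$-disc $O\subset A(h)$. By Poincar\'e duality, the generator of $H^k_c(O)$ has non-zero image in $H_c^k(A(h))$. Its pullback factors through $H^k_c(\operatorname{pr}_h^{-1}O)=0$. This contradicts injectivity.
\end{proof}

\begin{thm}[Stability of First-Order Properties]\label{thm:formulas}
Let $\Phi(\theta,h)$ be a formula, and let $\rho_\theta$ be the stability radius of its truth value as a function of $h\in E$. Then
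\[
\lim_{\delta\to0}\ \sup_{\theta\in\R^p}\PP[\rho_\theta(G)<\delta]=0 .
\]
In particular, for each $\theta$, the boundary in $E$ of $\{h\in E:\Phi(\theta,h)\}$ has Gaussian measure zero.
\end{thm}

\begin{proof}
Adding a dummy variable if needed, assume that $p\geq1$. Let $\sigma:\R\to(0,1)$ be the inverse of $s\mapsto(2s-1)/(s(1-s))$, applied coordinatewise. Introduce new variables so that function symbols occur only in atoms $z=u(x)$ with $x$ in a unit cube. Code each real variable by its image under $\sigma$, use auxiliary variables in $I$ for the arguments of the functions, and clear denominators. This shows that the family
\[
h\mapsto\{\sigma(\theta):\Phi(\theta,h)\}
\]
is obtained from basic families by finitely many unions, intersections, products with $I$, permutations of coordinates, projections and complements.

\underline{Step 1: removing complements near a generic point.} Fix a generic $g$. Consider the families that agree, on a neighborhood of $g$, with the projection of a basic family. This class is clearly closed under all the listed operations except perhaps the last. Suppose that $A=\pi B$ near $g$. By Theorem \ref{thm:gab}(ii), there is a basic family $B'$ with $\pi B'(g)=I^\nu\setminus\pi B(g)$. By adding variables, we may take $B$ and $B'$ in the same cube.

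The basic family $\{(x,y,y'):(x,y)\in B,\ (x,y')\in B'\}$ is empty at $g$, hence near $g$. So $\pi B(h)$ and $\pi B'(h)$ are disjoint. By Lemma \ref{lem:cover}, applied to $I^\nu$ and $B\cup B'$, they also cover $I^\nu$. The class is therefore closed under complements. It follows that there are $r_g>0$ and a basic family $B_g$ such that, for all $\theta$ and all $h\in E$ with $\|h-g\|<2r_g$,
\begin{equation}\label{eq:exist}
\Phi(\theta,h)\iff\{(s,y)\in B_g(h):s=\sigma(\theta)\}\neq\emptyset .
\end{equation}

\underline{Step 2: uniformity.} Let $\kappa>0$. Since $E$ is separable, finitely many of the balls $\{\|h-g\|<r_g\}$ together have Gaussian measure at least $1-\kappa$. For each of their centers $g$, Theorem \ref{thm:stable} applies to the set in \eqref{eq:exist} and gives sets $\DD_{g,\theta}$. Take $\delta$ smaller than all these $r_g$. If $\|G-g\|<r_g$ and $\dist(G,\DD_{g,\theta})\geq\delta$, then $\rho_\theta(G)\geq\delta$. Hence $\PP[\rho_\theta(G)<\delta]\leq\kappa+C_\kappa\delta^{1/2}$ for every $\theta$. Let $\delta\to0$ and then $\kappa\to0$.
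\end{proof}

\section{Probabilistic Results}\label{sec:prob}

Assumption \ref{ass:noise} is in force throughout this section. We pass from $G$ to $G_n$ with one inequality.

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
For any map $T$ on $E$, any $\delta>0$ and any coupling of $G_n$ and $G$,
\[
\dtv(T(G_n),T(G))\leq\PP[\rho_T(G)<\delta]+\PP[\|G_n-G\|\geq\delta].
\]
\end{lemma}

\begin{proof}
Let $\kappa$ be the right-hand side. Let $O$ and $O'$ be the interiors in $E$ of $\{T\in\mathcal A\}$ and of its complement. Since $G_n\in E$ almost surely, outside an event of probability at most $\kappa$ the points $G_n$ and $G$ lie both in $O$ or both in $O'$. Therefore
\[
\PP^*[T(G_n)\in\mathcal A]\leq\PP[G_n\notin O']\leq\PP[G\in O]+\kappa\leq\PP^*[T(G)\in\mathcal A]+\kappa .
\]
The same holds with $G_n$ and $G$ exchanged.
\end{proof}

By Skorokhod's representation theorem, the couplings can be chosen so that the last term in Lemma \ref{lem:transfer} tends to zero for every fixed $\delta$.

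\begin{thm}[Critical Point Convergence]\label{thm:counts}
Suppose that Assumption \ref{ass:noise} holds with $q=1$.
\begin{itemize}
\item[(i)] For every tame family $\{\mu_\theta\}$ of $C^1$ functions on $S$,
\[
\sup_{\theta,\ \epsilon>0}\dtv\big(\TT(\mu_\theta+\epsilon G_n),\TT(\mu_\theta+\epsilon G)\big)\to0 .
\]
\item[(ii)] If $G_n$ is given by \eqref{eq:iid} and $\|Z_1\|$ has finite moments of all orders, then this supremum is $O(n^{-1/2+\eta})$ for every $\eta>0$.
\item[(iii)] Let $\mu$ be tame and $C^1$. For each $g\in E$, the summary $\TT(\mu+\epsilon g)$ has a constant value $\TT_\mu(g)$ for all small $\epsilon>0$. The map $\TT_\mu$ is locally constant on an open subset of $E$ of Gaussian measure one. For every positive sequence $\epsilon_n\to0$,
\[
\dtv\big(\TT(\mu+\epsilon_nG_n),\TT_\mu(G)\big)\to0 .
\]
\end{itemize}
\end{thm}

\begin{remark}
The sample mean is the case $\epsilon_n=n^{-1/2}$. A tame set has finitely many isolated points, so the numbers of maxima, minima and saddles have finite limits. Taking $\mu=0$ and $\epsilon=1$ in (i) gives the conclusions of the probabilistic theorems of \cite{MSD} for analytic noise, without their boundary, resolution and Morse hypotheses. The exponent $1/2$ in (ii) cannot be increased. With random signs $\xi_i$ in Example \ref{ex:cubic}, the event $N_C(f_n)=1$ has probability of order $n^{-1/2}$ for even $n$, while under Gaussian noise it has probability zero.
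\end{remark}

\begin{proof}
Take $X=S\times S$, and let $F_h(x,y)$ list $h(y)$ and the derivatives of $h$ at $x$ of orders zero to two. The marker sets of $\mu_\theta+\epsilon h$ have the form in Theorem \ref{thm:stable}, with parameter $(\theta,\epsilon)$. By that theorem and Lemma \ref{lem:markers}, the stability radius $\rho_{\theta,\epsilon}$ of $h\mapsto\TT(\mu_\theta+\epsilon h)$ satisfies
\begin{equation}\label{eq:radius}
\sup_{\theta,\epsilon}\PP[\rho_{\theta,\epsilon}(G)<\delta]\leq C_\eta\delta^{1-\eta}.
\end{equation}
Lemma \ref{lem:transfer} gives (i). For (ii), shrink $\Omega$ as in Lemma \ref{lem:coupling}, which does not affect the summaries. Use the coupling of that lemma with $\delta=n^{-1/2+\eta}$, and recall that $\eta$ is arbitrary.

For (iii), each $g\in E$ is subanalytic on a compact neighborhood of $S$ in $\R^d$. The marker sets of $\mu+\epsilon g$ thus form tame families in $\epsilon$. By (T2) and Lemma \ref{lem:markers}, $\TT_\mu(g)$ exists. Write $\rho_\epsilon$ for the radius in \eqref{eq:radius} for the single signal $\mu$. With probability at least $1-C\delta^{1/2}$, we have $\rho_{1/j}(G)\geq\delta$ for infinitely many $j$. On this event $\TT_\mu$ is constant on the $\delta$-ball about $G$. Letting $\delta\to0$ proves local constancy.

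The variables $\TT(\mu+\epsilon_nG)$ and $\TT_\mu(G)$ are almost surely locally constant functions of $G$, so they are measurable for the completed law of $G$. They agree for all large $n$, so the probability that they differ tends to zero. Now apply (i).
\end{proof}

\begin{corr}[Consistency]\label{cor:consistent}
In the setting of Theorem \ref{thm:counts}(iii), let $N$ be any entry of $\TT$. Then $\PP^*[N(\mu+\epsilon_nG_n)\neq N(\mu)]\to0$ if and only if the set
\[
\{g\in E:N(\mu+\epsilon g)=N(\mu)\text{ for all small }\epsilon>0\}
\]
is dense in $E$. In particular, consistency depends on the noise only through $E$.
\end{corr}

\begin{proof}
By Theorem \ref{thm:counts}(iii), consistency holds exactly when this set has measure one. A set of measure one is dense in the support. Conversely, if the set is dense, it contains every point at which $\TT_\mu$ is locally constant.
\end{proof}

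For example, take $\mu(x)=x^4$ on $[-1,1]$. If $g'(0)\neq0$, then $4x^3/g'(x)$ is a local homeomorphism at $0$, so $\mu+\epsilon g$ has exactly one critical point for small $\epsilon$. The count is therefore consistent whenever $G'(0)$ has positive variance, although $\mu$ is not Morse. It is not consistent for $Z_i(x)=\xi_ix^2$.

\begin{corr}[Sharp Regularity of the Signal]\label{cor:DC}
Let $M$ be as in Section \ref{sec:examples}. The summary $\TT(\mu+n^{-1/2}G_n)$ converges in total variation for every $S$, every $\mu\in C^M$ and all noise of the form \eqref{eq:iid} if and only if $C^M$ is quasianalytic.
\end{corr}

\begin{proof}
If $C^M$ is quasianalytic, the restrictions of its members to compact boxes generate an o-minimal structure \cite{RSW}. This structure expands $\R_{\mathrm{an}}$ because $M_k\geq k!$, so Theorem \ref{thm:counts} applies. The converse is Example \ref{ex:smooth}(a).
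\end{proof}

We now turn from counts to arbitrary first-order properties.

\begin{thm}[Invariance Principle and Convergence Law]\label{thm:law}
Suppose that Assumption \ref{ass:noise} holds. For every formula $\Phi$,
\[
\sup_{\theta\in\R^p}\big|\PP^*[\Phi(\theta,G_n)]-\PP[\Phi(\theta,G)]\big|\to0 .
\]
If $p=1$ and $\epsilon_n\to0$ is a positive sequence, then
\[
\PP^*[\Phi(\epsilon_n,G_n)]\to\PP[\Phi(\epsilon,G)\text{ holds for all small }\epsilon>0].
\]
In particular, if $\mu$ is subanalytic, every property of $\mu+\epsilon_nG_n$ expressed by a formula has a limiting probability.
\end{thm}

\begin{proof}
The first statement follows from Theorem \ref{thm:formulas} and Lemma \ref{lem:transfer}. Theorem \ref{thm:formulas} also shows that the Gaussian events are measurable after completion. For each $g$, the set $\{\epsilon:\Phi(\epsilon,g)\}$ is subanalytic, so the truth value of $\Phi(\epsilon,g)$ is constant for small $\epsilon>0$. Dominated convergence gives the second statement.
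\end{proof}

Finally we consider the whole landscape. Let $f,f'$ be continuous functions on $S$ and let $A,A'\subset S$. The pairs $(f,A)$ and $(f',A')$ have the same \emph{topological type} if there are a homeomorphism $\phi$ of $S$ and an increasing homeomorphism $\omega$ of $\R$ with $f'\circ\phi=\omega\circ f$ and $\phi(A)=A'$. The type records, for example, the order of the heights of the peaks, the Reeb graph, and the way that clusters merge as the threshold is lowered. Having a given type is not on its face a first-order property, since it asserts the existence of a homeomorphism.

\begin{thm}[Convergence of the Topological Type]\label{thm:landscape}
Suppose that Assumption \ref{ass:noise} holds, and let $\mu:S\to\R$ be continuous and subanalytic. Let $A_{\epsilon,h}\subset S$ be defined by a formula, and let $\tau(\epsilon,h)$ be the type of $(\mu+\epsilon h_1,A_{\epsilon,h})$, where $h_1$ is the first component of $h$. For almost every value $g$ of $G$, there is $r>0$ such that $\tau(\epsilon,h)$ has a constant value $\tau_0(g)$ for all $\epsilon\in(0,r)$ and $h\in E$ with $\|h-g\|<r$. For every positive sequence $\epsilon_n\to0$,
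\[
\dtv\big(\tau(\epsilon_n,G_n),\tau_0(G)\big)\to0 .
\]
\end{thm}

\begin{proof}
Choose $\psi$ so that $S$, $\mu$ and $A_{\epsilon,h}$ are defined by formulas. There are countably many formulas without free variables. By Theorem \ref{thm:formulas}, for almost every $g$ the truth value of each is constant near $g$. Fix such a $g$.

A \emph{template} consists of a finite abstract simplicial complex $\mathcal K$, a set of marked simplices, a weak ordering of the vertices, and a formula $\gamma(x,y,z,h)$ with a tuple of parameters $z$. Realize $\mathcal K$ in a standard simplex. For each template $t$, the following is a formula $\Phi_t(\epsilon,h)$: for some $z$, the formula $\gamma(\cdot,\cdot,z,h)$ defines the graph of a homeomorphism $\phi:|\mathcal K|\to S$ such that
\begin{itemize}
\item $(\mu+\epsilon h_1)\circ\phi$ is affine on each simplex and induces the given ordering of the vertices, and
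\item $\phi^{-1}(A_{\epsilon,h})$ is the union of the marked open simplices.
\end{itemize}
By Lemma \ref{lem:PL}, all pairs $(\epsilon,h)$ satisfying the same $\Phi_t$ have the same type.

The real field expanded by the restrictions of $\psi$ and $g$ is o-minimal. By (T4), in every elementary extension of it, each $\epsilon$ satisfies some $\Phi_t(\epsilon,g)$. The compactness theorem of first-order logic shows that finitely many templates suffice. By o-minimality, there are then a template $t$ and a rational $r'>0$ such that
\[
\forall\epsilon\in(0,r'):\ \Phi_t(\epsilon,g).
\]
This formula has no free variables, so it remains true for $h$ near $g$. The first assertion follows.

Let $r(g)$ be the supremum of the admissible $r\leq1$, or zero if there is none. This is a $1$-Lipschitz function, and $r(G)>0$ almost surely. If $r(G)>\max(\delta,\epsilon_n)$, then $\tau(\epsilon_n,\cdot)$ equals $\tau_0(G)$ on the $\delta$-ball about $G$. Apply Lemma \ref{lem:transfer}, and let $n\to\infty$ and then $\delta\to0$.
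\end{proof}

\begin{remark}
Vector-valued noise covers studentized images. Let $Y_i$ be i.i.d.\ scalar fields, holomorphic on $\Omega$ and real on $\Omega\cap\R^d$, with $\EE\sup_\Omega|Y_1|^4<\infty$. Take $Z_i=(Y_i-\EE Y_i,\ Y_i^2-\EE Y_i^2)$. The set on which the one-sample $t$-statistic is defined and exceeds a fixed threshold is given by a formula in $\epsilon=n^{-1/2}$ and $G_n$. Its topological type therefore converges in total variation, even if the variance vanishes somewhere on $S$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The results of \cite{MSD} obtain convergence from little smoothness and strong non-degeneracy. The results above make the opposite exchange. Under analytic noise and a tame signal, degeneracy can change the limit law of the critical point counts, but it cannot prevent the limit from existing. The Gaussian approximation is also uniform over tame families, so it remains valid when the signal or the threshold approaches a degenerate one as $n$ grows.

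Several questions remain. We prove convergence in distribution, not convergence of expected counts. The rate in Theorem \ref{thm:counts}(ii) concerns the distance to the Gaussian model with the same $\epsilon$, not the distance to the limit, and its constant is not explicit. Theorems \ref{thm:law} and \ref{thm:landscape} are proved only for subanalytic data, because they use Gabrielov's theorem. Finally, Example \ref{ex:smooth}(b) rules out every non-quasianalytic class of noise, but we do not know whether quasianalytic noise would suffice.

\begin{thebibliography}{99}\small

\bibitem{CS} D. Cheng and A. Schwartzman. Multiple testing of local maxima for detection of peaks in random fields. \emph{Ann. Statist.} 45 (2017), 529--556.

\bibitem{MBM} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46 (2018), 2747--2774.

\bibitem{AT} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

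\bibitem{MSD} T. J. Maullin-Sapey and S. Davenport. Regularity conditions for critical point convergence. arXiv:2507.01854, 2025.

\bibitem{LS} A. Lerario and M. Stecconi. Differential topology of Gaussian random fields. arXiv:1902.03805.

\bibitem{Drton} M. Drton. Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37 (2009), 979--1012.

\bibitem{Watanabe} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.

\bibitem{Gab} A. Gabrielov. Complements of subanalytic sets and existential formulas for analytic functions. \emph{Invent. Math.} 125 (1996), 1--12.

\bibitem{BZ} S. Basu and T. Zell. Polynomial hierarchy, Betti numbers, and a real analogue of Toda's theorem. \emph{Found. Comput. Math.} 10 (2010), 429--454.

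\bibitem{Grig} A. Grigoriev. On o-minimality of extensions of $\R$ by restricted generic smooth functions. arXiv:math/0506109.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem{RSW} J.-P. Rolin, P. Speissegger and A. J. Wilkie. Quasianalytic Denjoy--Carleman classes and o-minimality. \emph{J. Amer. Math. Soc.} 16 (2003), 751--777.

\bibitem{Zai} A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74 (1987), 535--566.

\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996), 497--540.

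\bibitem{Coste} M. Coste. \emph{An Introduction to O-minimal Geometry}. Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

\bibitem{Mather} J. Mather. Notes on topological stability. \emph{Bull. Amer. Math. Soc.} 49 (2012), 475--506.

\bibitem{Bredon} G. E. Bredon. \emph{Sheaf Theory}. Second edition, Springer, 1997.

\bibitem{GR} R. C. Gunning and H. Rossi. \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall, 1965.

\bibitem{Frisch} J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. \emph{Invent. Math.} 4 (1967), 118--138.

\end{thebibliography}

\appendix

\section{Supporting Lemmas}\label{app:lemmas}

The first two lemmas are standard in subanalytic geometry (see \cite{Gab}). We give proofs to show that they introduce no new real constants, which matters because there must be only countably many basic families. In both, $g$ is fixed, expressions are evaluated at $g$, and a \emph{basic set} is a set $B(g)$.

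A \emph{patch} is a set $\{x\in I^\nu:v_1=\dots=v_l=0,\ w_1>0,\dots,w_s>0\}$, defined by expressions, which is an open subset of a manifold $\{u_1=\dots=u_r=0,\ \Lambda\neq0\}$ in a neighborhood of $I^\nu$. Here the $u_i$ are expressions and $\Lambda$ is an $r\times r$ minor of their Jacobian matrix.

\begin{lemma}\label{lem:patch}
Every basic set is a finite union of patches.
\end{lemma}

\begin{proof}
Strict inequalities cut out open subsets. It therefore suffices to treat $V\cap O$, where $O$ is an open face of $I^\nu$ and $V\subset\overline O$ is the non-empty common zero set in $I^\nu$ of finitely many expressions. Let $\mathfrak a$ be the ideal of expressions vanishing on $V$. Choose $r$ maximal such that some $u_1,\dots,u_r\in\mathfrak a$ have a Jacobian minor $\Lambda$ that is not identically zero on $V$. We allow $r=0$ and $\Lambda=1$.

The tangent spaces of $N=\{u=0,\Lambda\neq0\}$ are spanned by the vector fields that send a function $v$ to the Jacobian minors of $(u,v)$ bordering $\Lambda$. By maximality, these fields preserve $\mathfrak a$. So each $v\in\mathfrak a$ vanishes to infinite order along $N$ at each point of $V\cap N$, and by analyticity it vanishes on $N$ nearby. As $\mathfrak a$ contains the equations of $V$ and of the face, $V\cap O\cap\{\Lambda^2>0\}$ is open in $N$, and is a patch. Repeat with the strictly smaller set $V\cap\{\Lambda=0\}$. The process stops because the ring of germs of analytic functions along $I^\nu$ is Noetherian \cite{Frisch}.
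\end{proof}

\begin{lemma}\label{lem:cut}
Let $B\subset I^{\nu+\nu'}$ be a basic set and $\pi(x,y)=x$. There is a basic set $B'\subset B$ with $\pi B'=\pi B$ and $\dim B'\leq\dim\pi B$.
\end{lemma}

\begin{proof}
We use induction on $e=\dim B$, and may assume that $B$ is a patch. The ranks on $B$ of $\pi$ and of the maps $(\pi,y_j)$ are determined by the vanishing of expressions. Split $B$ according to these ranks and apply Lemma \ref{lem:patch} again. Patches of dimension less than $e$ are handled by induction, and the others are open in $B$. So we may assume that all these ranks are constant. If $\pi$ has rank $e$, take $B'=B$.

Otherwise the fibers of $\pi|_B$ are analytic manifolds of positive dimension, on which some coordinate $y_j$ has no critical point. Hence no component of a fiber is compact. Let $w=\prod_iw_i$ be the product of the strict inequalities of the patch. It is positive on $B$ and zero on $\overline B\setminus B$. On each component of a fiber, it is therefore non-constant and attains a maximum. The set of points at which the restriction of $w$ to the fiber is critical is basic. It meets every non-empty fiber, in a subset of smaller dimension. It thus has the same image as $B$ and dimension less than $e$, and induction applies.
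\end{proof}

\begin{lemma}\label{lem:PL}
Let $u,v:|\mathcal K|\to\R$ be affine on each simplex of a finite complex, and suppose that they induce the same weak ordering of the vertices. Then $v\circ\phi=\omega\circ u$ for an increasing homeomorphism $\omega$ of $\R$ and a homeomorphism $\phi$ of $|\mathcal K|$ preserving each open simplex.
\end{lemma}

\begin{proof}
Let $c_1<\dots<c_l$ be the vertex values of $u$. Let $\omega$ send them to the vertex values of $v$ and be affine between them. Cut the open simplices by the sets $\{u=c_i\}$ and $\{c_i<u<c_{i+1}\}$. This gives a complex of convex cells, whose non-empty cells and incidences depend only on the ordering. Choose a point in each cell, at level $c_i$ or $(c_i+c_{i+1})/2$ respectively, and do the same for $v$. The two derived subdivisions with these vertices are related by a simplicial isomorphism $\phi$, which preserves each open simplex of $\mathcal K$. On each new simplex, $v\circ\phi$ and $\omega\circ u$ are affine and agree at the vertices.
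\end{proof}

For the last lemma we use Zaitsev's theorem \cite[Theorem 1.1]{Zai}, in the coupling form given by Strassen's theorem. A sum $U$ of independent centered vectors in $\R^k$, each of norm at most $\beta$, can be coupled with a centered Gaussian vector $U'$ of the same covariance so that, for a given $\lambda>0$ and an absolute constant $c$,
\begin{equation}\label{eq:zaitsev}
\PP[|U-U'|>\lambda]\leq ck^{5/2}\exp\big(-\lambda/(ck^{5/2}\beta)\big).
\end{equation}

\begin{lemma}\label{lem:coupling}
Suppose that \eqref{eq:iid} holds and that $\|Z_1\|$ has all moments. Replace $\Omega$ by a relatively compact open subset containing $S$. Then, for every $\eta>0$, there are couplings with $\PP[\|G_n-G\|\geq n^{-1/2+\eta}]\leq C_\eta/n$.
\end{lemma}

\begin{proof}
After shrinking, the supremum $Z^*$ of $|Z_1|$ on a fixed neighborhood of $\overline\Omega$ has all moments. Put $a=\eta/(5d+3)$. Partition $\Omega$ using $O(n^{2da})$ cubes of side $n^{-a}$. For large $n$, Taylor polynomials of degree $\lceil1/a\rceil$ approximate $Z_1$ on the pieces to within $CZ^*/n$. Project this space of piecewise polynomials orthogonally from $L^2(\Omega)$ to $\HH$. We obtain a subspace of dimension $k\leq Cn^{2da}$ whose orthogonal projection $\Pi$ satisfies $\|Z_1-\Pi Z_1\|\leq CZ^*/n$.

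Let $\tilde Z_i$ be $\Pi Z_i\,\mathbf 1\{\|Z_i\|\leq n^a\}$ minus its mean. Then $\|\tilde Z_i\|\leq2n^a$ and $\EE\|Z_i-\tilde Z_i\|^2\leq Cn^{-2}$. Let $\tilde G_n$ be the normalized sum of the $\tilde Z_i$, and let $(G,\tilde G)$ be centered Gaussian with the covariance of $(Z_1,\tilde Z_1)$. Both $\|G_n-\tilde G_n\|$ and $\|G-\tilde G\|$ have second moment at most $Cn^{-2}$, so each exceeds $n^{-1/2}$ with probability at most $C/n$. Apply \eqref{eq:zaitsev} to $\tilde G_n$ and $\tilde G$ with $\beta=2n^{a-1/2}$ and $\lambda=n^{-1/2+(5d+2)a}$. The resulting bound is at most $C/n$. Gluing the three couplings proves the lemma.
\end{proof}

\section{Tame Geometry and Topology}\label{app:tame}

We use the following properties of o-minimal structures \cite{vdD,DM,Coste}.
\begin{itemize}
\item[(T1)] Tame sets are closed under first-order definitions and are finite unions of tame $C^1$ manifolds. A non-empty tame set $A$ has $\dim(\overline A\setminus A)<\dim A$. In a tame family the number of connected components is bounded, and a point can be chosen from each non-empty member by a tame function. Consequently, by the Cauchy--Crofton formula, the members of dimension at most $m$ that lie in a ball of radius $R$ have $m$-dimensional volume at most $CR^m$ (see \cite{YC}).
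\item[(T2)] (Hardt triviality.) Finitely many tame families of subsets of a tame set, indexed by $\epsilon>0$, are simultaneously trivial over every compact subinterval of some $(0,\epsilon_0)$.
\item[(T3)] Let $X'$ be closed and tame, and let $r$ be finite. Given finitely many tame subsets of $X'\times\R^p$, there is a finite tame partition of $X'\times\R^p$, compatible with them, whose fibers over each $\theta$ form a $C^r$ Whitney stratification of $X'$. This is obtained by taking fibers in a Whitney stratification of the projection to $\R^p$ \cite[4.8]{DM}.
\item[(T4)] Elementary extensions of o-minimal structures are o-minimal. In any o-minimal expansion of a real closed field, let $f$ be a continuous definable function on a closed bounded definable set $S$, and let $A\subset S$ be definable. Then there are a finite complex $\mathcal K$ and a definable homeomorphism $\phi:|\mathcal K|\to S$ such that $f\circ\phi$ is affine on each simplex and $\phi^{-1}(A)$ is a union of open simplices \cite[Theorem 4.5]{Coste}.
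\end{itemize}

\begin{thm}[Thom's First Isotopy Lemma \cite{Mather}]\label{thm:thom}
Let $X'$ be a closed subset of a smooth manifold, with a $C^r$ Whitney stratification for $r$ sufficiently large. Let $t$ be a smooth map from the manifold to an open interval $I'$, proper on $X'$ and a submersion on each stratum. Then $X'$ is homeomorphic over $I'$ to the product of a fiber with $I'$, by a homeomorphism that preserves the strata.
\end{thm}

\begin{thm}[The Vietoris--Begle Theorem \cite{Bredon}]\label{thm:VB}
Let $\operatorname{pr}:J\to A$ be a proper surjection of locally compact Hausdorff spaces. Suppose that its fibers have zero reduced \v Cech cohomology, with coefficients in $\mathbb Z/2$, in degrees at most $k$. Then $\operatorname{pr}^*:H^i_c(A;\mathbb Z/2)\to H^i_c(J;\mathbb Z/2)$ is an isomorphism for $i\leq k$.
\end{thm}

\section{The Theorems of Cartan and Gabrielov}\label{app:analytic}

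\begin{thm}[Cartan's Division Theorem {\cite[Section II.D]{GR}}]\label{thm:cartan}
Let $u_1,\dots,u_m:V\to\CC^\ell$ be holomorphic on an open neighborhood $V$ of $x\in\CC^\nu$. There are an open polydisc $P$ about $x$, relatively compact in $V$, and a constant $C$ with the following property. If $u:V\to\CC^\ell$ is bounded and holomorphic, and its germ at $x$ lies in the module generated by the germs of the $u_i$, then $u=\sum_ia_iu_i$ on $P$ for holomorphic functions $a_i$ with $\sup_P|a_i|\leq C\sup_V|u|$.
\end{thm}

\begin{thm}[Gabrielov's Theorem \cite{Gab}]\label{thm:gab}
Fix a collection of functions, each real-analytic near a closed unit cube. Let $\mathcal A_\nu$ be the ring of functions on $I^\nu$ generated by $1$, the coordinates, and these functions and all their partial derivatives evaluated at tuples of coordinates. Call a set \emph{basic} if it is a finite Boolean combination of sets $\{u=0\}$ and $\{u>0\}$ with $u\in\mathcal A_\nu$.
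\begin{itemize}
\item[(i)] The closure of a basic set is basic.
\item[(ii)] If $B\subset I^{\nu+\nu'}$ is basic, then the complement in $I^\nu$ of its projection is the projection of a basic subset of some $I^{\nu+\nu''}$.
\end{itemize}
\end{thm}

\end{document}
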